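\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcounter{claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newenvironment{claim}{\refstepcounter{claim}%
\par\medskip\par\noindent{\it Claim~\theclaim.~}~\rm}%
{\par\smallskip\par}
\newenvironment{subproof}{\par\noindent{\sl Proof of Claim~\theclaim.~}}%
{$\,\triangleleft$\par\medskip\par}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\capp}{\mathrm{cap}}
\newcommand{\res}{\mathrm{res}}

\title{On the Reconstructibility of\\ First-Order Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

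\begin{document}

\maketitle

\begin{abstract}
  Ulam's reconstruction conjecture says that graphs with the same deck of vertex-deleted
  subgraphs are isomorphic. We prove that it holds up to first-order equivalence: every
  first-order property is determined by the deck for all but finitely many graphs.
  In fact, the induced subgraphs on $n^{1-\varepsilon}$ of the $n$ vertices suffice, where
  $\varepsilon>0$ depends only on the quantifier rank, and subgraphs of polynomial size are necessary.
  The result follows from an extension of Kelly's counting lemma to formulas with quantifiers,
  including threshold and modular ones. It holds for all finite relational structures, also for
  tournaments and hypergraphs, where the conjecture itself is false. As a consequence,
  any fixed number of color refinement rounds is reconstructible if neighbors are counted
  up to, and modulo, numbers bounded by a small power of~$n$.
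\end{abstract}

\section{Introduction}

The \emph{$k$-deck} of an $n$-vertex graph, where $1\le k\le n$, lists the isomorphism types
of its induced $k$-vertex subgraphs with their multiplicities. The members of this list are
called \emph{cards}, and the $(n-1)$-deck is called just the \emph{deck}.
Kelly \cite{Kelly57} and Ulam \cite{Ulam60} conjectured that two graphs with the same deck
are isomorphic whenever $n\ge3$. We assume $n\ge3$ throughout.

A property or a parameter is \emph{determined} by the $k$-deck if any two $n$-vertex graphs
with the same $k$-deck agree on it. Much of the work on the conjecture consists in showing,
for one property after another, that it is determined by the deck. The usual starting point is
Kelly's lemma on subgraph counts, which can be phrased in the language of logic.

\begin{theorem}[Kelly \cite{Kelly57}]\label{thm:kelly}
  If $\varphi(x_1,\ldots,x_m)$ is a quantifier-free formula and $k\ge m$, then the number of
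  $m$-tuples of vertices satisfying $\varphi$ is determined by the $k$-deck.
\end{theorem}

Logic also appears in the work of Arvind, Köbler, and Verbitsky \cite{AKV24}.
They proved that connectedness is determined even if each card is known only through color
refinement, that is, through two-variable logic with counting. They also discuss a question
about a whole logic rather than a single property, namely whether the outcome of color
refinement on the graph itself can be recovered. Questions of the latter kind are
nontrivial even when the cards are known completely. We answer the most basic of them:
does the deck determine all \emph{first-order} properties? These are the properties expressible
by a sentence built from adjacency, equality, Boolean connectives, and quantifiers over
vertices. The \emph{rank} of a formula is the nesting depth of its quantifiers.

Our main result gives a positive answer, even for cards of sublinear size.

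\begin{theorem}\label{thm:main}
  Let $r\ge1$ and $k\ge(30\,n\ln n)^{1-2^{1-r}}$. Then any two $n$-vertex graphs with the same
  $k$-deck satisfy the same first-order sentences of rank at most~$r$.
\end{theorem}

\begin{corollary}\label{cor:deck}
  Two $n$-vertex graphs with the same deck satisfy the same first-order sentences of rank at most
  $$
  1+\log_2\frac{\ln n}{\ln(60\ln n)}=(1-o(1))\log_2\log_2 n.
  $$
  In particular, every first-order property is determined by the deck for all sufficiently large~$n$.
\end{corollary}

Note that the truth values of a sentence on the cards can be misleading. A perfect matching
has no isolated vertex, while every card in its deck has one. Counting subgraphs of a size
that depends only on the sentence does not help either. Indeed, the polynomial size of the
cards in Theorem~\ref{thm:main} cannot be avoided already for $r=2$.

\begin{theorem}\label{thm:lower}
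  For all sufficiently large $n$, there are two $n$-vertex graphs with the same
  $\lfloor n^{1/4}/\sqrt{\ln n}\rfloor$-deck of which exactly one has an isolated vertex.
\end{theorem}

We derive Theorem~\ref{thm:main} from an extension of Kelly's lemma to formulas with quantifiers.
For positive integers $t$ and $q$, let $\FO[t,q]$ be first-order logic enriched with the quantifiers
``there are at least $s$ vertices $y$'', where $s\le t$, and ``the number of vertices $y$ is
congruent to $a$ modulo $q$''. Each of these quantifiers adds 1 to the rank.

\begin{theorem}\label{thm:count}
  Let $\varphi(x_1,\ldots,x_m)$ be a formula of rank at most $r$, where $m\ge1$ and $r\ge0$.
  The number of $m$-tuples satisfying $\varphi$ in an $n$-vertex graph is determined by
  the $k$-deck whenever
  $$
  k\ge(30\,w\,n\ln n)^{1-\delta}\,m^{\delta},
  $$
  where
  \begin{enumerate}[\bf 1.]
  \item $\delta=2^{-r}$ and $w=1$ if $\varphi$ is a first-order formula;
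  \item $\delta=4^{-r}$ and $w=\max\{q,\,t\log_2n\}$ if $\varphi$ is a formula of $\FO[t,q]$.
  \end{enumerate}
\end{theorem}

For $r=0$, this is exactly Theorem~\ref{thm:kelly}. The length of $\varphi$ plays no role, and
$\varphi$ may depend on $n$. For the full deck, Part 1 allows as many as $n/(60\ln n)^{2^r}$ free variables.
We now turn to the consequences of these results and to their relation to earlier work.

\paragraph{Graph reconstruction.}
Several first-order properties have been treated individually. For example, having diameter 2
is determined by the deck, which is used in a reduction of the conjecture \cite{GuptaMP03}.
Corollary~\ref{cor:deck} covers all such properties at once, at the price of
excluding graphs with fewer than $\exp(O(r2^r))$ vertices. We are not aware of an earlier
reconstruction result for the whole of first-order logic.

For small cards, the closest result is due to Groenland, Johnston, Scott, and Tan \cite{GJST},
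who showed that the degree sequence is determined by the $k$-deck if $k\ge\sqrt{2n\ln(2n)}$.
Up to the constant factor, this is the case $r=0$ of the following statement.

\begin{corollary}\label{cor:degrees}
  Let $\varphi(x,y)$ be a first-order formula of rank at most $r$, and let $\deg_\varphi x$ be the number
  of vertices $y$ satisfying $\varphi(x,y)$. The multiset of the numbers $\deg_\varphi x$
  is determined by the $k$-deck if $k\ge(30\,n\ln n)^{1-2^{-r-1}}$.
\end{corollary}

For instance, such a deck determines the multiset of the sizes of all balls of radius $2^r$.
Sublinear cards do not suffice for isomorphism: for each $\alpha<1$, Nýdl \cite{Nydl92} found
arbitrarily large non-isomorphic graphs with the same $\lfloor\alpha n\rfloor$-deck.
They do not suffice for connectedness either, which is not determined by the
$\lfloor n/2\rfloor$-deck \cite{SpinozaW19}. Thus, Theorem~\ref{thm:main} does not extend to
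monadic second-order logic or to fixed-point logic.

Our proofs of Theorems \ref{thm:main} and \ref{thm:count} apply to arbitrary finite relational
structures. In this generality the reconstruction conjecture has infinite families of
counterexamples, such as Stockmeyer's tournaments \cite{Stockmeyer77} and Kocay's
hypergraphs \cite{Kocay87}. By Corollary~\ref{cor:deck}, a first-order sentence can distinguish
only finitely many pairs in any such family. By the theorem of Łoś, this can be restated as
a limit form of the conjecture. Suppose that $G_i$ and $H_i$ have the same deck for each $i$,
and that their orders tend to infinity. Then the ultraproducts of the two sequences over
a non-principal ultrafilter on $\N$ are elementarily equivalent. Under the continuum hypothesis
they are saturated and of the same cardinality, hence isomorphic; see~\cite{ChangK90}.

\paragraph{Color refinement.}
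A round of color refinement records, for each vertex $x$ and each current color $\alpha$, the number
$N_\alpha(x)$ of neighbors of $x$ having color $\alpha$. Nash-Williams \cite{NashWilliams78}
proved that the deck determines the multiset of colors after two rounds, and this is a key
ingredient in \cite{AKV24}. Further rounds are discussed in \cite[Section 6.8]{ScheinermanU97}
and \cite{CottaMR21,AKV24}. We know of no general result about the third round, even for cards
given up to isomorphism.

Define \emph{$(t,q)$-refinement} by letting the new color of $x$ consist of its old color and
the values $\min\{N_\alpha(x),t\}$ and $N_\alpha(x)\bmod q$ for all $\alpha$.

\begin{corollary}\label{cor:cr}
  Let $r\ge1$ and $\varepsilon=4^{-r}/3$, and let $n$ be sufficiently large in terms of $r$.
  If $t,q\le n^\varepsilon$, then the multiset of colors after $r$ rounds of $(t,q)$-refinement
  is determined by the $k$-deck for every $k\ge n^{1-\varepsilon}$.
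\end{corollary}

No bound on the vertex degrees is assumed here, and the graphs may come with an initial coloring.
Exact counting would require $t$ or $q$ of order $n$, which our method does not reach.
We leave this case open.

\paragraph{Homomorphism counts and neural networks.}
Lovász \cite{Lovasz67} showed that a graph $G$ is identified by the numbers of homomorphisms to it
from all graphs $F$. No fixed finite set of graphs $F$ suffices to decide whether $G$ has an
isolated vertex \cite{ChenFLX}; see also \cite[Section 5.2]{Grohe20}. By the standard inversion formulas,
the homomorphism counts from the graphs with at most $k$ vertices carry the same information
as the $k$-deck. Hence, every first-order property is decided by the counts from graphs with
$n^{1-\varepsilon}$ vertices, and some need $n^{1/4-o(1)}$ vertices. The same bounds apply to
the $k$-Reconstruction Neural Networks of Cotta, Morris, and Ribeiro \cite{CottaMR21}
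in the version that represents each card by a complete invariant.

\paragraph{The method.}
We rely on a classical bound for the multiplicity of 1 as a root of an integer polynomial.
Bounds of this kind were applied to the reconstruction of words by Krasikov and Roditty \cite{KrasikovR97}
and by Scott \cite{Scott97}. Groenland et al.\ \cite{GJST} used one to recover the degrees of vertices
and the neighborhood sizes of connected subgraphs, and their argument is the prototype of a single step
in our proof. To make this step repeatable, we recover the distribution of the full logical types
of long tuples. The number of types is huge, so we need a statement about moments that
does not depend on the dimension (Lemma~\ref{lem:moments}). Each quantifier then replaces the tuple length $m$
by roughly $\sqrt{mn}$.

The same recursion, together with the idea of treating a product of conjunctions as one conjunction, occurs in
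the work of Sherstov \cite{Sherstov18} and of Bun, Kothari, and Thaler \cite{BunKT} on approximating
Boolean functions by polynomials. The bound of \cite{BunKT} is sublinear for constant-depth circuits
of linear size, whereas a sentence of rank $r$ unfolds into a circuit of size about $n^r$.
We do not approximate the sentence. We compare just two graphs and use the fact that the
differences between their counts are integers of controlled size.

\section{Formulas and types}\label{s:prel}

A \emph{structure} $G$ is a finite set $V(G)$ of \emph{vertices} with relations from a fixed finite signature.
Its $k$-deck is formed by the induced substructures on $k$ vertices. Tuples of vertices
may have repeated entries, and $\bar xy$ denotes the tuple $\bar x$ extended by $y$. The set $\N$ contains~0.

A \emph{counter} is one of the functions
$$
\capp_t(c)=\min\{c,t\}\quad\text{and}\quad\res_q(c)=c\bmod q
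$$
on $\N$, where $t,q\ge1$. Every counter $\rho$ is \emph{additive} in the sense that
$\rho(a+b)$ is determined by $\rho(a)$ and $\rho(b)$. When dealing with $n$-vertex structures,
we assign to $\capp_t$ the \emph{weight} $1+(t-1)\log_2n$ and to $\res_q$ the \emph{weight} $q$.
The counter $\capp_1$ corresponds to the existential quantifier and has weight~1.

Fix a sequence of counters $\rho_1,\rho_2,\ldots$ We define the \emph{$j$-type} $\tp^j_G(\bar x)$ of
a tuple $\bar x\in V(G)^m$ by induction on $j$. The 0-type is the set of atomic formulas,
including equalities, that hold for $\bar x$. For $j\ge1$ and a $(j-1)$-type $\tau$ of $(m+1)$-tuples, let
\begin{equation}\label{eq:counts}
c_\tau(\bar x)=\bigl|\{y\in V(G):\tp_G^{j-1}(\bar xy)=\tau\}\bigr|.
\end{equation}
The $j$-type of $\bar x$ consists of $\tp_G^{j-1}(\bar x)$ and the function
$\tau\mapsto\rho_j(c_\tau(\bar x))$. Types do not refer to the names of vertices, so they can be
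compared across structures. When we say that a type \emph{determines} something, we mean that it does so
by the same rule in all structures.

\begin{definition}
  For a real number $m\ge1$, we write $G\approx^j_mH$ if, for every positive integer $l\le m$, each
  $j$-type is realized by equally many $l$-tuples in $G$ and in~$H$.
\end{definition}

The number of $l$-tuples of a given 0-type in $G$ is the number of embeddings, as an induced substructure,
of a certain structure $F$ with $f\le l$ vertices. If $l\le k$, this number is obtained by summing the numbers
of embeddings of $F$ into the cards of the $k$-deck and dividing by $\binom{n-f}{k-f}$. Thus, Kelly's lemma
takes the following form:
\begin{equation}\label{eq:kelly}
\text{if $n$-vertex structures $G$ and $H$ have the same $k$-deck, then }G\approx^0_kH.
\end{equation}

\section{Useful lemmas}

The first two lemmas are standard properties of types.

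\begin{lemma}\label{lem:subtuples}
  For any indices $i_1,\ldots,i_l\le m$, the $j$-type of $\bar x=(x_1,\ldots,x_m)$ determines
  the $j$-type of $\bar z=(x_{i_1},\ldots,x_{i_l})$.
\end{lemma}

\begin{proof}
  This is clear for $j=0$. Let $j\ge1$. By induction, $\tp^{j-1}(\bar x)$ determines $\tp^{j-1}(\bar z)$,
  and there is a function $f$ such that $\tp^{j-1}(\bar zy)=f(\tp^{j-1}(\bar xy))$ for all $y$.
  Hence $c_\tau(\bar z)$ is the sum of $c_{\tau'}(\bar x)$ over $\tau'\in f^{-1}(\tau)$.
  Since $\rho_j$ is additive, the values $\rho_j(c_{\tau'}(\bar x))$ determine $\rho_j(c_\tau(\bar z))$.
\end{proof}

\begin{lemma}\label{lem:formulas}
  \hfill
  \begin{enumerate}[\bf 1.]
  \item If $\rho_j=\capp_1$ for all $j$, then $\tp^r(\bar x)$ determines the truth value of
    every first-order formula $\varphi(\bar x)$ of rank at most~$r$.
  \item If $\rho_j=\capp_t$ for odd $j$ and $\rho_j=\res_q$ for even $j$, then $\tp^{2r}(\bar x)$
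    determines the truth value of every formula $\varphi(\bar x)$ of $\FO[t,q]$ of rank at most~$r$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Suppose that the truth value of $\psi(\bar x,y)$ is determined by $\tp^{j-1}(\bar xy)$.
  The number $N$ of vertices $y$ satisfying $\psi(\bar x,y)$ is then a sum of some of the numbers
  \eqref{eq:counts}. By additivity, $\tp^j(\bar x)$ determines $\rho_j(N)$.

  Both parts now follow by induction on $r$, because a type determines all earlier types of the same
  tuple, and Boolean connectives cause no difficulty. In Part 1 we take $j=r$. In Part 2 we take
  $j=2r-1$ for a threshold quantifier and $j=2r$ for a modular one.
\end{proof}

The remaining lemmas are not about structures. We use the following classical inequality;
see \cite[Theorem A]{BorweinEK99} and, for its use in reconstruction, \cite[Section 2.3]{GJST}.
If a polynomial $a_0+a_1u+\cdots+a_Nu^N$ with $a_0a_N\ne0$ has $s$ positive real roots, counted
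with multiplicity, then
$$
s^2\le2N\ln\frac{|a_0|+\cdots+|a_N|}{\sqrt{|a_0a_N|}}.
$$
Any nonzero polynomial satisfies $a_0a_N\ne0$ after division by a power of $u$, and for integer
coefficients the denominator is at least 1. This gives the form that we need.

\begin{lemma}\label{lem:roots}
  Let $p$ be a nonzero polynomial of degree at most $N$ with integer coefficients whose absolute values
  sum to at most $M$. Then the multiplicity of 1 as a root of $p$ is at most $\sqrt{2N\ln M}$.
\end{lemma}

\begin{definition}
  Let $T$ be a finite set, and let $\nu:\N^T\to\Z$ have finite support. The \emph{mass} of $\nu$ is
  $\sum_c|\nu(c)|$. For a real number $d\ge0$, we call $\nu$ \emph{$d$-balanced} if
  $\sum_c\nu(c)f(c)=0$ for every polynomial $f$ of total degree at most $d$ in the variables $c_\tau$, $\tau\in T$.
\end{definition}

For $|T|=1$, the next lemma is essentially due to Borwein and Ingalls \cite{BorweinI94}.

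\begin{lemma}\label{lem:linear}
  Let $\nu$ be $d$-balanced and of mass at most $M$, where $M\ge2$. Let $\lambda$ be a linear form with
  coefficients in $\N$ such that $\lambda(c)\le N$ on the support of $\nu$. If $d\ge\sqrt{2N\ln M}$, then
  $$
  \sum_{c\,:\,\lambda(c)=s}\nu(c)=0\quad\text{for every }s.
  $$
\end{lemma}

\begin{proof}
  These sums are the coefficients of $p(u)=\sum_c\nu(c)u^{\lambda(c)}$. For every integer $i$ with $0\le i\le d$, we have
  $$
  p^{(i)}(1)=\sum_c\nu(c)\,\lambda(c)(\lambda(c)-1)\cdots(\lambda(c)-i+1)=0.
  $$
  If $p$ were nonzero, 1 would be a root of multiplicity at least $\lfloor d\rfloor+1>\sqrt{2N\ln M}$,
  contrary to Lemma~\ref{lem:roots}.
\end{proof}

We come to the main lemma. It says that low moments of a family of vectors determine
what a counter sees in all coordinates simultaneously. It is essential that the bound does not depend on~$|T|$.

\begin{lemma}\label{lem:moments}
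  Let $n\ge3$ and $M\ge2$, and let $\rho$ be a counter of weight at most $w$. Suppose that $\nu:\N^T\to\Z$ has mass
  at most $M$ and is supported on vectors with $\sum_\tau c_\tau\le n$. If $\nu$ is $d$-balanced for
  $d=3\sqrt{wn\ln M}$, then the function
  $$
  \mu(b)=\sum_{c\,:\,\rho(c_\tau)=b_\tau\text{ for all }\tau}\nu(c)
  $$
  vanishes for all $b\in\N^T$.
\end{lemma}

\begin{proof}
  \textit{Case 1: $\rho=\res_q$.}
  We regard $\mu$ as a function on the group $(\Z/q\Z)^T$. Let $\omega=e^{2\pi i/q}$.
  For $a\in\{0,\ldots,q-1\}^T$, put $\lambda_a(c)=\sum_\tau a_\tau c_\tau$. This form is bounded by $qn\le wn$
  on the support of $\nu$, so Lemma~\ref{lem:linear} yields
  $$
  \sum_b\mu(b)\,\omega^{\lambda_a(b)}=\sum_c\nu(c)\,\omega^{\lambda_a(c)}=0.
  $$
  All Fourier coefficients of $\mu$ vanish, and hence $\mu=0$.

  \textit{Case 2: $\rho=\capp_t$.}
  Assume that $\mu\ne0$. We first pass to a small set of coordinates. Let $S$ be the support of $\mu$;
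  then $1\le|S|\le M$. As long as $|S|\ge2$, choose a coordinate that is not constant on $S$, take a least frequent
  value occurring in this coordinate, and keep in $S$ only the vectors having this value. Each step leaves at most
  half of the vectors and at least one. We end up with a set $B\subseteq T$ of at most $\log_2M$ coordinates
  and a vector $b$ in the support of $\mu$ such that no other vector in the support agrees with $b$ on $B$.
  Writing $[\,\cdot\,]$ for the indicator of a condition, we obtain
  $$
  \sum_c\nu(c)\prod_{\tau\in B}[\capp_t(c_\tau)=b_\tau]=\mu(b)\ne0.
  $$
  A factor with $b_\tau<t$ equals $[c_\tau=b_\tau]$, and a factor with $b_\tau=t$ equals
  $1-\sum_{i<t}[c_\tau=i]$. Expanding the product, we find a set $A\subseteq B$ and numbers
  $a_\tau\in\{0,\ldots,t-1\}$, $\tau\in A$, such that
  \begin{equation}\label{eq:nonzero}
    \sum_{c\,:\,c_\tau=a_\tau\text{ for all }\tau\in A}\nu(c)\ne0.
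  \end{equation}

  Let $s=\sum_{\tau\in A}a_\tau$. Since $s\le(t-1)\log_2M$, the definition of the weight gives
  \begin{equation}\label{eq:mass}
    \ln(Mn^s)\le\ln M+(t-1)\log_2M\,\ln n=\bigl(1+(t-1)\log_2n\bigr)\ln M\le w\ln M.
  \end{equation}
  As $\ln n\ge1$, this implies $s\le w\ln M$. By \eqref{eq:nonzero}, we also have $s\le n$.
  Therefore, $s\le\sqrt{wn\ln M}$.

  Consider the integer-valued function
  $$
  \nu'(c)=\nu(c)\prod_{\tau\in A}\binom{c_\tau}{a_\tau}.
  $$
  The product is a polynomial of degree $s$ bounded by $n^s$ on the support of $\nu$. Hence $\nu'$ has mass
  at most $Mn^s$ and is $(d-s)$-balanced. By \eqref{eq:mass},
  $$
  d-s\ge2\sqrt{wn\ln M}\ge\sqrt{2n\ln(Mn^s)}.
  $$
  We can, therefore, apply Lemma~\ref{lem:linear} to $\nu'$ and the form $\lambda(c)=\sum_{\tau\in A}c_\tau$, with $N=n$.
  It shows that $\sum_{c:\lambda(c)=s}\nu'(c)=0$. Now, $\nu'(c)=0$ unless $c_\tau\ge a_\tau$ for all
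  $\tau\in A$. Together with $\lambda(c)=s$, these inequalities force $c_\tau=a_\tau$ for all $\tau\in A$, and then
  $\nu'(c)=\nu(c)$. Thus, the sum in \eqref{eq:nonzero} is zero, a contradiction.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:count}}

We start with Theorem~\ref{thm:count}. Let $G$ and $H$ be $n$-vertex structures with the same $k$-deck.
Choose the counters as in the corresponding part of Lemma~\ref{lem:formulas}. Set $R=r$ for Part 1 and
$R=2r$ for Part 2. In both cases, $\delta=2^{-R}$ and all counters have weight at most $w$. Let
$$
\Lambda=30\,w\,n\ln n.
$$
By Lemma~\ref{lem:formulas}, it suffices to prove that $G\approx^R_mH$. The following claim
trades the length of the tuples for one more level of types.

\begin{claim}\label{cl:step}
  Let $j\ge1$, and let $h$ be a real number with $1\le h\le n$.
  If $G\approx^{j-1}_{\sqrt{\Lambda h}}H$, then $G\approx^j_hH$.
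\end{claim}

\begin{subproof}
  Fix a positive integer $l\le h$ and a $(j-1)$-type $\sigma$ of $l$-tuples. Let $X_G$ and $X_H$ be
  the sets of tuples of type $\sigma$ in $G$ and $H$. Let $T$ be the set of all $(j-1)$-types of
  $(l+1)$-tuples realized in $G$ or $H$. Formula \eqref{eq:counts} assigns to each $l$-tuple $\bar x$
  a vector $c(\bar x)\in\N^T$ whose entries sum to $n$. Define
  $$
  \nu(c)=|\{\bar x\in X_G:c(\bar x)=c\}|-|\{\bar x\in X_H:c(\bar x)=c\}|.
  $$
  The mass of $\nu$ is at most $M=2n^l$. Put $d=3\sqrt{wn\ln M}$. Since $\ln M\le2l\ln n$ and
  $l\le\sqrt{nl}$, we have
  \begin{equation}\label{eq:length}
    l+d\le(1+3\sqrt2)\sqrt{w\,n\,l\ln n}\le\sqrt{\Lambda h}.
  \end{equation}

  Let us check that $\nu$ is $d$-balanced. Consider a monomial $c_{\tau_1}\cdots c_{\tau_e}$ with $0\le e\le d$,
  where the $\tau_i$ need not be distinct. The sum
  $$
  \sum_{\bar x\in X_G}c_{\tau_1}(\bar x)\cdots c_{\tau_e}(\bar x)
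  $$
  counts the $(l+e)$-tuples $(\bar x,y_1,\ldots,y_e)$ in $G$ such that $\tp_G^{j-1}(\bar x)=\sigma$ and
  $\tp_G^{j-1}(\bar xy_i)=\tau_i$ for all $i\le e$. By Lemma~\ref{lem:subtuples}, these conditions depend
  only on the $(j-1)$-type of the whole tuple. By \eqref{eq:length} and the assumption of the claim,
  $H$ has the same number of such tuples. Hence $\sum_c\nu(c)\,c_{\tau_1}\cdots c_{\tau_e}=0$, as required.

  Lemma~\ref{lem:moments} now shows that each value of the vector $(\rho_j(c_\tau(\bar x)))_{\tau\in T}$
  is attained equally often on $X_G$ and on $X_H$. This vector and $\sigma$ make up the $j$-type of $\bar x$.
  As $l$ and $\sigma$ were arbitrary, we conclude that $G\approx^j_hH$.
\end{subproof}

For $j=0,\ldots,R$, set
$$
h_j=\Lambda\,(m/\Lambda)^{2^{j-R}}.
$$
Then $h_R=m$ and $h_{j-1}=\sqrt{\Lambda h_j}$. The assumption of the theorem says that $h_0\le k$.
Since $k\le n<\Lambda$, this implies $m<\Lambda$ and, therefore,
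$$
1\le m=h_R\le\cdots\le h_0\le k\le n.
$$
By \eqref{eq:kelly}, we have $G\approx^0_{h_0}H$. Applying Claim~\ref{cl:step} with $h=h_j$ for $j=1,\ldots,R$,
we arrive at $G\approx^R_mH$. Theorem~\ref{thm:count} is proved.

A first-order sentence of rank at most $r$ is a Boolean combination of sentences $\exists x\,\psi(x)$,
where $\psi$ has rank at most $r-1$. Under the assumption of Theorem~\ref{thm:main}, Part 1 of
Theorem~\ref{thm:count} with $m=1$ shows that each such $\psi$ is satisfied by equally many vertices in
the two structures. This proves Theorem~\ref{thm:main}.

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:deck}]
  Let $r\ge1$ satisfy the stated bound, and put $\delta=2^{1-r}$. The bound means that $n^\delta\ge60\ln n$. Hence
  $$
  (30\,n\ln n)^{1-\delta}\le30\,n^{1-\delta}\ln n\le n/2\le n-1,
  $$
  and Theorem~\ref{thm:main} applies with $k=n-1$.
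\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degrees}]
  Let $G$ and $H$ have the same $k$-deck. For $c\in\N$, let $\nu(c)$ be the number of vertices $x$ with
  $\deg_\varphi x=c$ in $G$ minus the corresponding number in $H$. The mass of $\nu$ is at most $2n$.
  Put $d=\sqrt{2n\ln(2n)}$ and $\Lambda=30\,n\ln n$.

  For $1\le e\le d$, the sum $\sum_x(\deg_\varphi x)^e$ counts the tuples satisfying
  $\varphi(x,y_1)\wedge\cdots\wedge\varphi(x,y_e)$. This formula has rank at most $r$ and
  $e+1\le\sqrt\Lambda$ free variables. Since
  $\Lambda^{1-2^{-r}}(\sqrt\Lambda)^{2^{-r}}=\Lambda^{1-2^{-r-1}}\le k$, Theorem~\ref{thm:count} shows that
  the sum is the same in $G$ and $H$. For $e=0$, it equals $n$ in both. Thus, $\nu$ is $d$-balanced,
  and Lemma~\ref{lem:linear} with $\lambda(c)=c$ gives $\nu=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cr}]
  Let $G$ and $H$ have the same $k$-deck. Each color $\alpha$ occurring in $G$ or $H$ after $j$ rounds is
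  defined in both graphs by one formula $\psi_\alpha(x)$ of $\FO[t,q]$ of rank at most $j$. For $j=0$, this
  is clear if we regard the initial colors as unary relations. A color of round $j+1$ is defined by
  specifying the old color of $x$ and, for each color $\alpha$ of round $j$ occurring in $G$ or $H$, the values
  of $\capp_t$ and $\res_q$ on the number of neighbors $y$ of $x$ satisfying $\psi_\alpha(y)$.
  This increases the rank by~1.

  We apply Part 2 of Theorem~\ref{thm:count} to the formulas of round $r$. Here $m=1$, $\delta=3\varepsilon$, and
  $w\le n^\varepsilon\log_2n$. For large $n$, the required size of the cards is at most
  $$
  \bigl(30\,n^{1+\varepsilon}\log_2n\,\ln n\bigr)^{1-3\varepsilon}\le30\,n^{1-2\varepsilon}\log_2n\,\ln n\le n^{1-\varepsilon}.
  $$
  Hence every color has the same multiplicity in $G$ and~$H$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

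We use the standard pigeonhole argument for the Prouhet--Tarry--Escott problem; cf.\ \cite{BorweinI94}.
Let $N=\lfloor\sqrt n\rfloor$ and $k=\lfloor n^{1/4}/\sqrt{\ln n}\rfloor$. Assign to each set
$A\subseteq\{1,\ldots,N\}$ the sequence of its power sums $\sum_{a\in A}a^j$ for $j=0,\ldots,k$.
The $j$-th sum takes at most $(N+1)^{j+1}$ values. The number of possible sequences is, therefore, at most
$$
(N+1)^{(k+1)(k+2)/2}=e^{(1/4+o(1))\sqrt n},
$$
which is less than $2^N$ for large $n$. Hence two different sets $A$ and $B$ have the same sequence.

Remove the common elements of $A$ and $B$. The sets become disjoint and, being different and of equal size,
remain nonempty. A common translation preserves the equality of the power sums up to order $k$.
We can thus assume that the smallest element of $A\cup B$ is 1 and that it belongs to $A$.
The sum $s$ of either set is at most $N(N+1)/4\le n-2$. Append the number $n-s\ge2$ to both sets,
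obtaining lists $a_1,\ldots,a_p$ and $b_1,\ldots,b_p$. They have sum $n$ and equal power sums up to order $k$,
and only the first of them contains~1.

Let $G$ be the disjoint union of cliques of sizes $a_1,\ldots,a_p$, and let $H$ be the disjoint union of cliques of
sizes $b_1,\ldots,b_p$. Then $G$ has an isolated vertex and $H$ has none. Every $k$-vertex induced subgraph of either graph
is a disjoint union $F$ of cliques, say of sizes $f_1,\ldots,f_l$. The number of embeddings of $F$ into $G$
as an induced subgraph is
$$
\sum_{i_1,\ldots,i_l\text{ distinct}}\ \prod_{h=1}^l a_{i_h}(a_{i_h}-1)\cdots(a_{i_h}-f_h+1).
$$
This is a symmetric polynomial of degree at most $k$ in $a_1,\ldots,a_p$, and so it is a polynomial in their
power sums of order at most $k$. It takes the same value on $b_1,\ldots,b_p$. Therefore, $G$ and $H$ have
the same $k$-deck, which proves Theorem~\ref{thm:lower}.

\end{document}
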